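# Scaling with Prescribed Exponents, Unique Reconstruction, and an Application to Multidimensional Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $C$ and $D=(d_{ij})$ be real matrices with $n$ columns and arbitrary ranks, and let the sets $\{\pi\geqslant 0: C\pi=b\}$ be bounded. Say that $D$ fits $C$ if, for any nonnegative vectors $x,y$ with the same zero pattern, some vector $\pi_j=x_j\prod_i z_i^{d_{ij}}$ with all $z_i>0$ satisfies $C\pi=Cy$. Bapat and Raghavan proved that $C$ fits itself. We show that $D$ fits $C$ if and only if, for every set of coordinates known to vanish, each nonnegative vector that is determined by its image under $C$ is determined by its image under $D$. This is equivalent to a finite sign condition. The proof combines a nonvanishing selection from a cone valued map with Kronecker's theorem. It follows that $2m-1$ scale factors, with exponents fixed in advance, fit every bounded system of $m$ constraints, and that for $n\geqslant 2m-1$ no smaller number does. We also find exactly how many arbitrary linear constraints can be imposed on a multidimensional matrix, along with its $l$ dimensional marginals, by scale factors depending on $k\geqslant l$ indices. When the columns of $C$ are in general position, we solve the corresponding problem for positive vectors as well.

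## INTRODUCTION

Let $x$ be a nonnegative $n$-vector and $D=(d_{ij})$ a real $r\times n$ matrix. A *$D$-scaling* of $x$ is a vector $\pi$ of the form

$$\pi_j=x_j\prod_{i=1}^r z_i^{d_{ij}},\qquad z_1>0,\dots,z_r>0 .$$

One usually wants a scaling that lies in a polyhedron $K=\{\pi\geqslant0: C\pi=b\}$, where $C$ is a real $m\times n$ matrix. In the classical theory $D=C$. Thus row sums are corrected by row factors, and the total along an X-ray is corrected by a factor attached to that ray.

There are situations in which the exponents and the constraints come from different sources. Survey weights are adjusted through variables thought to govern nonresponse, but must reproduce the known totals of other variables [14]. In tomography, corrections are often spread over the image by a matrix other than the one that models the measurements [24]. In chemical kinetics the exponents come from the reaction orders and the constraints from the conservation laws [18]. In each case one needs to know whether the available factors can meet the constraints at all.

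The case $D=C$ goes back to Birch [4], Sinkhorn [23], Menon [16], and Darroch and Ratcliff [8]. Bapat and Raghavan [1] put it in the following form: if $K$ is bounded and contains a vector with the zero pattern of $x$, then it contains a $C$-scaling of $x$. Their proof is topological. Franklin and Lorenz [11] and Rothblum [22] gave proofs by convex optimization. We ask which matrices $D$ can take the place of $C$ in the exponents of this theorem.

Two different matrices have been studied for positive $x$. Craciun, García-Puente, and Sottile [6] and Müller and Regensburger [18] characterized uniqueness of the scaling. For matrices of equal rank, sufficient conditions for unique existence are given in [18] and by Craciun, Müller, Pantea, and Yu [7]. Müller, Hofbauer, and Regensburger [17] characterized unique existence, which forces the ranks to be equal; Deshpande and Müller [9] treat a homogeneous version. For square systems, Bihan, Dickenstein, and Giaroli [3] and Bihan [2] obtained sufficient conditions for existence alone from the topological degree. We give a necessary and sufficient condition for existence alone, for all zero patterns at once and with no restriction on the ranks. As far as we know this question has not been considered. Its answer cannot be reached by discarding scale factors until the ranks agree (Remark 3).

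We write $\operatorname{supp}x=\{j:x_j\ne0\}$. Call $C$ *pointed* if $Cu=0$ and $u\geqslant0$ imply $u=0$. This says precisely that the polyhedra $K$ are bounded. We say that $D$ *fits* $C$ if, whenever $x,y\geqslant0$ have the same support, some $D$-scaling $\pi$ of $x$ satisfies $C\pi=Cy$. If $y\geqslant 0$ and $\operatorname{supp}y\subseteq S$, we say that $C$ *determines $y$ on $S$* if no other nonnegative vector with support in $S$ has the image $Cy$. We omit "on $S$" when $S=\{1,\dots,n\}$.

In reconstruction problems, scaling is used when the data do not determine the unknown vector. Our main result says that its success is decided by the vectors that the data do determine.

**THEOREM 1.** *Let $C$ be a pointed $m\times n$ matrix and $D$ any real $r\times n$ matrix. The following are equivalent.*

(a) *$D$ fits $C$.*

(b) *For every $S\subseteq\{1,\dots,n\}$, each nonnegative vector determined by $C$ on $S$ is determined by $D$ on $S$.*

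(c) *For every $w\neq0$ with $Dw=0$ there is a $u\ne0$ such that*

$$Cu=0,\qquad u_j=0\ \text{ if } w_j=0,\qquad u_j\geqslant0\ \text{ if } w_j>0. \tag{1}$$

*It suffices to verify* (c) *for the nonzero vectors of minimal support in $\ker D$. If* (b) *fails for a set $S$, then for every $x\geqslant 0$ with support $S$ there is a $y\geqslant0$ with support $S$ such that no $D$-scaling $\pi$ of $x$ has $C\pi=Cy$.*

Note that (1) asks nothing of $u_j$ when $w_j<0$. For $D=C$ we may take $u=w$, which gives the theorem of [1]. We first draw two consequences, and prove Theorem 1 afterwards. Throughout, $w=w^+-w^-$ is the decomposition into nonnegative vectors with disjoint supports. If $w\neq0$ and $Dw=0$, then $Dw^+=Dw^-$, so $D$ does not determine $w^-$ on any set containing $\operatorname{supp}w$.

The first consequence is that the exponents can be chosen before the constraints are known, at the cost of roughly doubling the number of factors.

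**THEOREM 2.** *Let $t_1,\dots,t_n$ be distinct real numbers. Let $C$ be any pointed $m\times n$ matrix, and let $x,y\geqslant0$ have the same zero pattern. Then there is a real polynomial $p$ of degree at most $2m-2$ such that*

$$\pi_j=x_je^{p(t_j)}$$

*satisfies $C\pi=Cy$. If $n\geqslant 2m-1$, no matrix $D$ with fewer than $2m-1$ rows fits every pointed $m\times n$ matrix, even if only positive $x,y$ are considered.*

*Proof.* Take $d_{ij}=t_j^{\,i-1}$ for $1\leqslant i\leqslant 2m-1$. Let $w\ne0$, $Dw=0$, and $R=\operatorname{supp}w^-$. Then $\sum_jw_jf(t_j)=0$ for every polynomial $f$ of degree at most $2m-2$. The choice $f=1$ shows that some $w_{j_0}$ is positive. If $|R|\leqslant m-1$, the choice $f(t)=\prod_{j\in R}(t-t_j)^2$ would make the sum positive. Hence $|R|\geqslant m$, and there is a $u\ne0$ in $\ker C$ with support in $R\cup\{j_0\}$. Changing its sign if necessary, we have $u_{j_0}\geqslant0$. Thus (c) holds.

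Now let $D$ have fewer than $2m-1\leqslant n$ rows. Its kernel contains a $w\ne0$ with at most $2m-1$ nonzero coordinates. After a change of sign, $R=\operatorname{supp}w^-$ has at most $m-1$ elements. Let the rows of $C$ be the unit vectors indexed by $R$, followed by $m-|R|$ copies of $(1,\dots,1)$. This matrix is pointed and determines $w^-$, while $D$ does not. The last assertion of Theorem 1 finishes the proof. ∎

Next consider $N$ dimensional matrices of size $n_1\times\dots\times n_N$, with every $n_t\geqslant2$. A *scaling of order $k$* multiplies the entries by positive factors, each of which depends on only $k$ of the indices. For $N=3$ the scalings of orders one and two are $(x_{ijh}u_iv_jw_h)$ and $(x_{ijh}u_{ij}v_{jh}w_{ih})$. An $l$ dimensional marginal is obtained by summing over all but $l$ indices; for $l=0$ it is the grand total. By [1], scalings of order $k$ can match the marginals of dimension $l\leqslant k$. If $l<k$ there are factors to spare, and we may try to use them for further measurements, such as totals along oblique rays. Put

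$$\nu(k,l)=\frac12\sum_{i=l+1}^{k-l}\binom{k+1}{i},$$

an empty sum being zero. This is the number of unordered splittings of a set of $k+1$ elements into two parts, each with more than $l$ elements.

**THEOREM 3.** *Let $0\leqslant l\leqslant k<N$, and let $L_1,\dots,L_q$ be arbitrary linear functionals on the $n_1\times\dots\times n_N$ matrices, where $0\leqslant q\leqslant\nu(k,l)$. If $X,Y$ are nonnegative matrices with the same zero pattern, then $X$ has a scaling $\Pi$ of order $k$ with the same $l$ dimensional marginals as $Y$ and with $L_i(\Pi)=L_i(Y)$ for all $i$. For every $q>\nu(k,l)$ this fails for suitable functionals and suitable positive $X,Y$.*

The bound does not depend on $N$ or on the sizes $n_t$. Since $\nu(k,0)=2^k-1$, scalings of order $k$ match the total and any $2^k-1$ other measurements. To match the $l$ dimensional marginals and one arbitrary further measurement when $N>2l+1$, the least sufficient order is $2l+1$. For instance, with the one dimensional marginals prescribed, orders two, three, and four accommodate $0$, $3$, and $10$ arbitrary measurements.

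*Proof.* Let $D$ be the $(0,1)$ matrix that computes the $k$ dimensional marginals, so that the $D$-scalings are the scalings of order $k$. Let $C$ compute the $l$ dimensional marginals and $L_1,\dots,L_q$. It is pointed, because these data fix the total. Let $w\ne0$ and $Dw=0$. If $q=0$, then $u=w$ satisfies (1). Assume therefore that $1\leqslant q\leqslant\nu(k,l)$, so that $2l<k$.

For functions $f,f'$ on the cells $\alpha=(\alpha_1,\dots,\alpha_N)$, define

$$[f,f']=\sum_\alpha w_\alpha f(\alpha)f'(\alpha).$$

Let $s$ be the least dimension of a nonzero marginal of $w$, so that $k<s\leqslant N$. Then $[f,f']=0$ whenever $ff'$ is a sum of functions each depending on fewer than $s$ indices. Choose a set $T$ of $s$ positions, and values $a_t$ for $t\in T$, at which the corresponding marginal of $w$ is nonzero. For $I\subseteq T$ let $\chi_I$ be the indicator of the cells with $\alpha_t=a_t$ for all $t\in I$. Since $\chi_I\chi_J=\chi_{I\cup J}$,

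$$[\chi_I,\chi_J]\ne0\quad\Longleftrightarrow\quad I\cup J=T. \tag{2}$$

Fix $t_0\in T$. Let $\mathcal F$ consist of the sets $I\subseteq T$ with $l<|I|\leqslant s/2$, where we require $t_0\in I$ if $|I|=s/2$. Then $|\mathcal F|=\nu(s-1,l)\geqslant\nu(k,l)$. Let $A$ be the span of the functions depending on at most $l$ indices, and let $E$ be the span of $A$ and the $\chi_I$ with $I\in\mathcal F$. For $I,J\in\mathcal F$, the numbers $2l$, $l+|I|$, and $|I\cup J|$ are all less than $s$. Hence $[f,f]=0$ for all $f\in E$. Writing $R=\operatorname{supp}w^-$, we conclude:

$$\text{if } f\in E \text{ vanishes on } R,\text{ then } f \text{ vanishes on } \operatorname{supp}w. \tag{3}$$

Suppose that $f=f_0+\sum_{I\in\mathcal F}\lambda_I\chi_I$ vanishes on $R$, where $f_0\in A$. We claim that every $\lambda_I$ is zero. Otherwise take $I$ maximal with $\lambda_I\ne0$. We have $[f_0,\chi_{T\setminus I}]=0$, because $l+s-|I|<s$. By (2),

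$$[f,\chi_{T\setminus I}]=\lambda_I[\chi_I,\chi_{T\setminus I}]\ne0,$$

contrary to (3). Thus, if $A|_R$ denotes the space of restrictions to $R$,

$$|R|\geqslant\dim A|_R+\nu(k,l).$$

The entries of $w$ sum to zero, so some $w_\beta$ is positive. By (3), $\dim A|_{R\cup\{\beta\}}=\dim A|_R$. The matrices supported in $R\cup\{\beta\}$ whose $l$ dimensional marginals vanish therefore form a space of dimension

$$|R|+1-\dim A|_R\geqslant\nu(k,l)+1>q .$$

This space contains a $u\ne0$ annihilated by $L_1,\dots,L_q$, and we may take $u_\beta\geqslant0$. So (c) holds, and the first assertion follows.

For the second, let $Q$ be the set of cells whose first $k+1$ indices lie in $\{1,2\}$ and whose other indices equal $1$. For $I\subseteq T=\{1,\dots,k+1\}$ put $\varepsilon_I(\alpha)=\prod_{t\in I}(-1)^{\alpha_t}$. Let $w$ equal $\varepsilon_T$ on $Q$ and zero elsewhere. Then $Dw=0$. The $\varepsilon_I$ span the functions on $Q$, and $\varepsilon_I=-\varepsilon_{T\setminus I}$ on $R=\operatorname{supp}w^-$.

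From each splitting of $T$ into two parts of size greater than $l$, choose one part $I$ and take the functional $\sum_\alpha\varepsilon_I(\alpha)\pi_\alpha$. Take also the sum of the entries outside $R$. This makes $\nu(k,l)+1$ functionals; for larger $q$ repeat one of them. A nonnegative matrix that agrees with $w^-$ in these functionals and in its $l$ dimensional marginals vanishes outside $R$. It also has the same inner product as $w^-$ with every $\varepsilon_I$, and so it equals $w^-$. Thus $C$ determines $w^-$ and $D$ does not, and the last assertion of Theorem 1 applies. ∎

**REMARK 1.** The squared polynomial in the proof of Theorem 2 is the classical device for proving that cyclic polytopes are neighborly [12]. The relation between neighborliness and unique nonnegative solutions is developed by Donoho and Tanner [10]. For $l=0$, the estimate of $|R|$ in the proof of Theorem 3 reads $|R|\geqslant2^k$, which is a theorem of Kahle [13]. In [13] and [20] such bounds show that loglinear models approximate all distributions of small support. Theorems 2 and 3 concern exact solutions of the constraints with finite positive factors.

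The proof of Theorem 1 rests on three lemmas. For $w\in\mathbf R^n$, let $\Gamma(w)$ be the convex cone of all $u$ satisfying (1). We want to choose a nonzero element of $\Gamma(w)$ continuously in $w$. These cones may contain lines, so an average of local choices could vanish. The first lemma removes this difficulty. The integral used in it is a signed form of the Lovász extension of a set function [15].

**LEMMA 1.** *There is a continuous, positively homogeneous map $g:\mathbf R^n\to\mathbf R^n$ such that $g(w)\in\Gamma(w)$ for all $w$, and $g(w)\ne0$ whenever $\Gamma(w)\ne\{0\}$.*

*Proof.* The cone $\Gamma(w)$ depends only on the signs of the coordinates of $w$, so only finitely many distinct cones $G$ occur. Let $\operatorname{supp}G$ be the union of the supports of the elements of $G$. Fix, once for each distinct cone, a vector $a(G)\in G$ with support $\operatorname{supp}G$. To obtain one, take finitely many elements whose supports cover $\operatorname{supp}G$ and form a positive combination, with coefficients outside finitely many hyperplanes.

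For $t>0$ let $w^{[t]}$ be obtained from $w$ by replacing with zero each coordinate of absolute value at most $t$. Define

$$g(w)=\int_0^\infty a\bigl(\Gamma(w^{[t]})\bigr)\,dt. \tag{4}$$

The integrand is a step function with values in a fixed finite set, and it vanishes for $t\geqslant\max_j|w_j|$. If $t>0$ is different from every $|w_j|$, the signs of $w^{[t]}$ are unchanged by small perturbations of $w$. Hence $g$ is continuous, by bounded convergence. A change of variable gives $g(\lambda w)=\lambda g(w)$ for $\lambda>0$.

The cones $\Gamma(w^{[t]})$ equal $\Gamma(w)$ for small $t$ and decrease as $t$ increases. In particular $g(w)\in\Gamma(w)$. If $\Gamma(w)\ne\{0\}$, then

$$g(w)=\lambda_1a(G_1)+\dots+\lambda_pa(G_p),\qquad \Gamma(w)=G_1\supsetneq\dots\supsetneq G_p\ne\{0\},$$

with all $\lambda_i>0$. There are two cases.

Suppose first that $w_j>0$ for some $j\in\operatorname{supp}G_1$. Every element of $G_1$ has nonnegative $j$th coordinate, and that of $a(G_1)$ is positive. Thus $g_j(w)>0$.

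Otherwise $w_j<0$ for all $j\in\operatorname{supp}G_1$. If $G_i=\Gamma(w^{[t]})$ and $j\in\operatorname{supp}G_i$, then $w^{[t]}_j\ne0$, and so $w^{[t]}_j=w_j<0$. The conditions (1) put no sign restriction on such coordinates. Consequently

$$G_i=\{u: Cu=0,\ \operatorname{supp}u\subseteq\operatorname{supp}G_i\}.$$

Each cone in the chain is thus fixed by its support, and the supports decrease strictly. Choose $j\in\operatorname{supp}G_1$ lying in none of the later supports. Then $g_j(w)=\lambda_1a_j(G_1)\ne0$. ∎

The next lemma uses Kronecker's theorem in the following form [19, Theorem 6.3.4]: a continuous map $F$ from a closed ball centered at the origin of a Euclidean space into that space has a zero if $(w,F(w))\geqslant0$ on the boundary. As in [1] and [3], we search for the solution inside $K$. Here, however, the ball lies in $\ker D$, whose dimension may be much smaller than that of $K$.

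**LEMMA 2.** *Let $C$ be pointed and let $W=\ker D$. Suppose that $g:W\to\ker C$ is continuous and positively homogeneous, that $g(w)\ne0$ for $w\ne0$, and that $g_j(w)\geqslant0$ whenever $w_j\geqslant0$. Then for all positive $x,y$ there is a $D$-scaling $\pi$ of $x$ with $C\pi=Cy$.*

*Proof.* A positive vector $\pi$ is a $D$-scaling of $x$ exactly when $(\log(\pi_j/x_j))_j$ belongs to the row space of $D$, that is, when it is orthogonal to $W$. If $W=\{0\}$, take $\pi=y$. Assume $W\ne\{0\}$.

Since $C$ is pointed, $g(w)$ has a negative coordinate for $w\ne0$. So

$$\rho(w)=\max_j\frac{-g_j(w)}{y_j}$$

is positive for $w\ne0$. On the closed unit ball of $W$ define

$$h(w)=y+\|w\|\frac{g(w)}{\rho(w)},\qquad h(0)=y.$$

The quotient $g/\rho$ is continuous away from the origin and constant on rays, hence bounded. Therefore $h$ is continuous. Moreover,

$$Ch(w)=Cy,\qquad \min_j\frac{h_j(w)}{y_j}=1-\|w\|.$$

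In particular $h(w)$ is positive for $\|w\|<1$. For such $w$, let $F(w)$ be the orthogonal projection of $(\log(h_j(w)/x_j))_j$ on $W$. Then

$$(w,F(w))=\sum_jw_j\log\frac{h_j(w)}{x_j}. \tag{5}$$

Let $w$ tend to a point $w^*$ of the unit sphere. If $h_j(w^*)>0$, the $j$th term of (5) has a finite limit. If $h_j(w^*)=0$, then $g_j(w^*)<0$, hence $w_j^*<0$, and the $j$th term tends to $+\infty$. The second alternative occurs for at least one $j$. So (5) tends to $+\infty$ at every point of the unit sphere. By compactness it is positive on a sphere $\|w\|=\delta$ with $0<\delta<1$. Kronecker's theorem gives a $w$ with $\|w\|\leqslant\delta$ and $F(w)=0$, and $\pi=h(w)$ is the required scaling. ∎

The last lemma gives necessity. Its limit argument is the one used to describe supports in the closure of a loglinear model; compare [20].

**LEMMA 3.** *Let $C$ be pointed and let $x$ be a fixed positive vector. Suppose that for every positive $y$ there is a $D$-scaling $\pi$ of $x$ with $C\pi=Cy$. Then every nonnegative vector determined by $C$ is determined by $D$.*

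*Proof.* A matrix fails to determine a nonnegative vector with support $T$ exactly when its kernel contains a nonzero vector that is nonnegative outside $T$. Being determined therefore depends only on the support. Suppose that $C$ determines the nonnegative vectors with support $T$. Let $Dw=0$, with $w_j\geqslant0$ for $j\notin T$. We must show that $w=0$.

Put $\eta_j=x_je^{w_j}$ for $j\in T$ and $\eta_j=0$ otherwise. For $\epsilon>0$ choose a $D$-scaling $\pi^\epsilon$ of $x$ with $C\pi^\epsilon=C(\eta+\epsilon x)$. These vectors stay bounded as $\epsilon\to0$, since otherwise normalization would yield a nonzero nonnegative vector in $\ker C$. Since $C$ determines $\eta$, it follows that $\pi^\epsilon\to\eta$. Also

$$\sum_jw_j\log\frac{\pi_j^\epsilon}{x_j}=0 .$$

If $w_j>0$ for some $j\notin T$, the left side would tend to $-\infty$. Hence $w$ vanishes outside $T$, and in the limit $\sum_{j\in T}w_j^2=0$. ∎

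*Proof of Theorem 1.* Any set of columns of $C$ forms a pointed matrix. Lemma 3, applied to the columns of $C$ and $D$ indexed by $S$, shows that (a) implies (b). It also proves the last assertion of the theorem.

Assume (b), and let $w\ne0$, $Dw=0$, $S=\operatorname{supp}w$. As $D$ does not determine $w^-$ on $S$, neither does $C$. Thus $Cy=Cw^-$ for some nonnegative $y\ne w^-$ with support in $S$. The vector $u=y-w^-$ is nonzero and satisfies (1). This proves (c).

Assume (c), and let $x,y\geqslant0$ have the common support $S$, which we may suppose nonempty. In (1) the support of $u$ lies in that of $w$, so (c) remains true when the columns outside $S$ are deleted. We may therefore assume that $x$ and $y$ are positive. By (c), the map of Lemma 1 is nonzero at every nonzero point of $\ker D$. Its restriction to $\ker D$ satisfies the hypotheses of Lemma 2, and (a) follows.

Finally, say that $w'$ *conforms* to $w$ if $w_j'w_j>0$ whenever $w'_j\ne0$. In that case $\Gamma(w')\subseteq\Gamma(w)$. For each nonzero $w$ in a subspace, some nonzero vector of minimal support in the subspace conforms to $w$ [21]. Hence it suffices to verify (c) for those vectors. ∎

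If zero entries are excluded, one might hope that (b) is needed only for the full set of coordinates. This is so for constraints in general position, again for $D$ of any rank.

**THEOREM 4.** *Let $C$ be a pointed $m\times n$ matrix, $m\leqslant n$, any $m$ of whose columns are linearly independent. Let $D$ be any real $r\times n$ matrix and $x$ a positive vector. Then $x$ has, for every positive $y$, a $D$-scaling $\pi$ with $C\pi=Cy$ if and only if every nonnegative vector determined by $C$ is determined by $D$. In particular the answer does not depend on $x$.*

*Proof.* Necessity is Lemma 3. For sufficiency put

$$\Gamma'(w)=\{u: Cu=0,\ u_j\geqslant0\text{ whenever }w_j\geqslant0\}.$$

Pointedness gives $\Gamma'(0)=\{0\}$, and $\Gamma'(w^{[t]})$ decreases as $t$ increases. So (4), with $\Gamma'$ in place of $\Gamma$, defines a continuous, positively homogeneous map with $g(w)\in\Gamma'(w)$.

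Let $w\ne0$ and $Dw=0$. By hypothesis $C$ does not determine $w^-$, so $\Gamma'(w)\ne\{0\}$. Pointedness then forces $w$ to have a negative coordinate. The same applies to $-w$, so some $w_{j_0}$ is positive.

We claim that $\operatorname{supp}\Gamma'(w)$ is not contained in $R=\operatorname{supp}w^-$. If it were, the columns of $C$ indexed by $R$ would be dependent. There would be more than $m$ of them, and they would span $\mathbf R^m$. Then $\ker C$ would contain a $u$ with $u_{j_0}=1$ and support in $R\cup\{j_0\}$. This $u$ lies in $\Gamma'(w)$, a contradiction.

Thus $w_j\geqslant0$ for some $j\in\operatorname{supp}\Gamma'(w)$. As in the first case of Lemma 1, $g_j(w)>0$. Lemma 2 now applies. ∎

**REMARK 2.** By (c), columns that are independent in $C$ are independent in $D$, so $\operatorname{rank}D\geqslant\operatorname{rank}C$. Suppose that both matrices are $m\times n$ of rank $m$, with $C$ pointed, and write $C_B,D_B$ for the submatrices on an $m$-set $B$ of columns. Then $D$ fits $C$ if and only if

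$$\det C_B\det D_B\ \text{ has the same strict sign for all } B \text{ with } \det C_B\ne0. \tag{6}$$

Indeed, assume (c), and let $B,B'$ be bases of $C$ differing in one column. On $B\cup B'$ the two kernels are lines, spanned by $w\in\ker D$ and $u\in\Gamma(w)$. Some $u_j$ is negative, and there $w_j<0$, so $u\notin\Gamma(-w)$. Hence $-u\in\Gamma(-w)$, and $u$ conforms to $w$. By Cramer's rule the products for $B$ and $B'$ have the same sign. Any two bases are joined by such exchanges, which proves (6).

Conversely, assume (6), and suppose that no nonzero vector of $\ker C$ conforms to a certain $w\neq 0$ in $\ker D$. Gordan's theorem gives a $v$ with $w_j(C^Tv)_j>0$ on $S=\operatorname{supp}w$. Add to $S$ a minimal set $J$ of columns of $C$ so as to span $\mathbf R^m$. Without changing $C^Tv$ on $S$, we can make it vanish on $J$. Then $w=\Delta C^Tv$ for a nonnegative diagonal matrix $\Delta$ that is positive on $S\cup J$. So $D\Delta C^Tv=0$, whereas $D\Delta C^T$ is nonsingular by (6) and the Cauchy–Binet formula. Hence a conforming vector always exists, and (c) holds.

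Condition (6) is the determinantal form of the sufficient condition of [7]; see [17, Section 4.1]. Thus for pointed $C$ and equal ranks, that condition becomes necessary for existence once zero entries are admitted. For $C=(I,I)$ and $D=(I,M)$, it says that all principal minors of $M$ are positive, which is co-NP-complete to decide [5]. A vector of minimal support violating (c) can be checked by linear programming. So for rational data with $C$ pointed, deciding whether $D$ fits $C$ is co-NP-complete.

**REMARK 3.** Unequal ranks bring different behavior already for $2\times2$ matrices. Scale rows and columns, and prescribe $\pi_{11}+\pi_{22}$ and $\pi_{12}+\pi_{21}$. By Theorem 3 with $k=1$ and $l=0$, these exponents fit these constraints. The kernel of $D$ is spanned by

$$w=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},$$

which lies in the row space of $C$. Hence no nonzero vector of $\ker C$ conforms to $w$. By Remark 2, no matrix of rank two whose rows are combinations of the rows of $D$ fits $C$.

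The solutions need not even form a connected set. The scalings of the all-ones matrix with total $1$ have entries $\frac14(1\pm\xi)(1\pm\eta)$, where $|\xi|,|\eta|<1$. The two prescribed sums differ by $\xi\eta$. When they are unequal, the solutions form two disjoint arcs of a hyperbola. They therefore cannot be the set of minimizers of a convex program, as the solutions in [11, 22] are.

**REMARK 4.** Without pointedness, no condition on the sign patterns of the two kernels can decide whether $D$ fits $C$. Take

$$C=(1,\ 1,\ -1),\qquad D=\begin{bmatrix}\gamma&0&1\\0&\gamma&1\end{bmatrix},\qquad\gamma>0 .$$

The sign patterns do not depend on $\gamma$. For $\gamma=1$ and positive $x$, the expression $x_1z_1+x_2z_2-x_3z_1z_2$ takes every real value. On smaller supports we can take $\pi=y$, so $D$ fits $C$. For $\gamma=2$, $x=(1,1,1)$, and $y=(1,1,2)$, we would need $z_1^2+z_2^2-z_1z_2=0$, which has no positive solution.

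General position cannot simply be omitted from Theorem 4 either. If $C$ has the rows $(1,1,0,0)$ and $(0,0,1,1)$, it determines only the zero vector, and so does $D=(1,1,1,1)$. Yet a single common factor cannot match both sums in general.

**REMARK 5.** The duality theorem of linear programming is an ingredient of the proof in [1]. Here a version with two matrices comes out as a limit. Let $C$ be pointed, let $D$ fit $C$, and let $K$ contain a positive vector. Then for every $p\in\mathbf R^n$ there exist $\pi\in K$ and $v\in\mathbf R^r$ with

$$(D^Tv)_j\leqslant p_j\ \text{ for all } j,\qquad (D^Tv)_j=p_j\ \text{ whenever }\pi_j>0. \tag{7}$$

To see this, for $\tau=1,2,\dots$ scale the vector $(e^{-\tau p_j})_j$ to a point $\pi^\tau\in K$, and write the factors as $z_i=e^{\tau v_i^\tau}$. Then

$$(D^Tv^\tau)_j-p_j=\tau^{-1}\log\pi^\tau_j .$$

Along a subsequence, $\pi^\tau$ tends to some $\pi\in K$. For this $\pi$, the finite linear system (7) can be satisfied with arbitrarily small error, so by Farkas' lemma it has a solution. When $D=C$, (7) is dual feasibility together with complementary slackness.
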